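# Natural Gradient Learning of a Dichotomy — The Critical Learning Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

Threshold units lie on the boundary of the Riemannian space of simple perceptrons. We determine what the unmodified on-line natural gradient rule, with learning constant $c/t$, does when such a unit is the teacher. The inputs are standard Gaussian in a fixed dimension $n\ge2$, and the labels carry Gaussian noise. The student's sigmoid satisfies a decay condition and a shape condition, both of which hold for tanh, erf and $u/\sqrt{1+u^2}$.

For every initial value, the outcome is decided by a Hardy quotient $\kappa$ of the sigmoid. If $c\kappa<1$, the squared error is almost surely asymptotic to a random multiple of $t^{-c\kappa}$. If $c\kappa=1$, it is of order $(\log t)/t$ and has a Gamma limit law. If $c\kappa>1$, learning fails: infinitely often, one example turns an almost perfect classifier into an almost perfectly wrong one. For tanh,
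$$\kappa=\frac{9(2\log2-1)}{\pi^2-6}=0.898\ldots,$$
so the Fisher-efficient choice $c=1$ converges with this exponent. For $u/\sqrt{1+u^2}$ the same choice fails.

## 1 Introduction

An analog perceptron becomes a threshold unit, or dichotomy, when its weights grow without bound. In Euclidean terms this limit is infinitely remote. In the Fisher metric, which Amari [1997] computed for Gaussian inputs, it is at a finite distance. That paper also introduced the efficient natural gradient rule with learning constant $1/t$. It set aside the dichotomies of Sompolinsky et al. [1995], whose loss is not differentiable. But if only the teacher is a dichotomy, the rule remains well defined, and the student is free to sharpen its own sigmoid. We ask whether it then learns, and how fast.

The existing asymptotic theory does not answer this question. Efficiency theorems for recursive estimation assume that the teacher is an interior point (Nevel'son and Has'minskii [1973], Amari [1998], Zhou and Said [2019], Martens [2020]). So does the large-dimension analysis of Rattray and Saad [1999]. The dependence on the teacher's norm is understood for batch logistic regression (Hsu and Mazumdar [2024], Chardon et al. [2024]). Rules designed for dichotomies have well-known power laws (see Mace and Coolen [1998]), and some reach the rate $1/t$ up to logarithms even with noise (Yan and Zhang [2017]). Our subject is the natural gradient rule itself, with no projection, clipping or prescribed sharpening schedule.

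We first study the parameter space near its boundary. A single number $\kappa$ gives the rate at which the natural gradient lengthens a correctly oriented weight vector.

We then prove, for the Gaussian model and the sigmoids of Section 2, that learning converges almost surely when $c\kappa\le1$. For $c\kappa<1$ the squared error decays as $t^{-c\kappa}$. For tanh and $c=1$ the exponent is $0.898\ldots$, whereas the ordinary gradient with bounded learning constants cannot beat $1/3$ in expectation. The separating hyperplane is found still faster, with exponent $0.949\ldots$.

We finally show that the rate $1/t$ for the squared error cannot be reached by increasing $c$. A logarithm remains at $c=1/\kappa$. Beyond this value, which is $1.113\ldots$ for tanh, the student reverses its answers infinitely often.

## 2 On-line learning of a dichotomy by an analog perceptron

Let $n\ge2$, let $v\in R^n$ be a unit vector, and let $\sigma>0$. The examples $(x_t,z_t)$, $t\ge1$, are independent copies of
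$$x\sim N(0,I),\qquad z=h+\sigma\xi,\qquad h=\operatorname{sgn}(v\cdot x),$$
where $\xi$ is standard normal and independent of $x$. The student outputs $f(w\cdot x)$. Its squared error and classification error are
$$L(w)=\tfrac12\mathrm E[(f(w\cdot x)-h)^2],\qquad \operatorname{err}(w)=\theta/\pi,$$
where $\theta$ is the angle between $w$ and $v$.

Put $\rho=|w|$, $e=w/\rho$ and $a=w\cdot x$. The subscript $\perp$ denotes the component orthogonal to $e$. Unmarked integrals are over $0<u<\infty$. With $\phi_\rho(u)=\exp(-u^2/2\rho^2)$, the metric is
$$G(w)=\mathrm E[f'(a)^2xx^\top]=c_1(I-ee^\top)+c_2ee^\top,$$
$$c_1=\frac{\sqrt{2/\pi}}{\rho}\int f'^2\phi_\rho,\qquad c_2=\frac{\sqrt{2/\pi}}{\rho^3}\int u^2f'^2\phi_\rho. \tag{1}$$
Fix $c>0$ and any $w_1\in R^n$. The learning rule is $w_{t+1}=w_t+\Delta_t$, where
$$\Delta=\frac ct\,(z-f(a))f'(a)\,G^{-1}x,\qquad G^{-1}x=\frac{a}{\rho^2c_2}\,w+\frac{x_\perp}{c_1}. \tag{2}$$
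The noise variance cancels between the Fisher matrix and the log likelihood, so $c=1$ is exactly the rule of Amari [1997].

Define
$$J_j=\int u^jf'^2\quad(j=0,2),\qquad D=\int(1-f)^2,\qquad \Psi(y)=\frac1{J_2}\int_0^yuf'(u)\,du,$$
$$\kappa=\frac{D}{2J_2}=\frac1{J_2}\int(1-f)uf',\qquad \alpha=\frac{f'(0)}{J_0}. \tag{3}$$
We assume the following throughout.

**(A1)** $f$ is odd and $C^3$, $f(\infty)=1$, $0<f'(u)\le C(1+|u|)^{-3}$, and $|f''(u)|\le C(1+u^2)^{-1}$.

**(A2)** $\inf_{y\ge0}\{f'(y)/J_0+\Psi(y)\}>\kappa$.

Three examples are given below.

| $f(u)$ | $J_0$ | $J_2$ | $D$ | $\alpha$ | $\kappa$ |
|---|---|---|---|---|---|
| $\operatorname{erf}u$ | $\sqrt{2/\pi}$ | $J_0/4$ | $(2-\sqrt2)/\sqrt\pi$ | $\sqrt2$ | $0.828\ldots$ |
| $\tanh u$ | $2/3$ | $(\pi^2-6)/18$ | $2\log2-1$ | $3/2$ | $0.898\ldots$ |
| $u/\sqrt{1+u^2}$ | $3\pi/16$ | $\pi/16$ | $2-\pi/2$ | $16/(3\pi)$ | $1.092\ldots$ |

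In each case $-f''(u)\le(J_0/J_2)uf'(u)$ for $u\ge0$. The function in (A2) is therefore nondecreasing, and its infimum is $\alpha>\kappa$. Rescaling $u$ changes neither $\alpha$ nor $\kappa$, so the second row also covers Amari's $\tanh(u/2)$. The derivative of arctan decays too slowly for (A1).

The number $\kappa$ has a geometrical meaning. By (1), the ray from $\rho v$ to infinity has squared length asymptotic to $4\sqrt{2/\pi}\,J_2/\rho$. The squared $L^2$ distance between its endpoints is asymptotic to $\sqrt{2/\pi}\,D/\rho$. Thus $\kappa$ is twice the limiting squared ratio of chord to arc. Applying Cauchy–Schwarz in (3) gives Hardy's inequality $D<4J_2$, that is, $\kappa<2$.

The limit laws will also involve
$$\beta=\frac{f'(0)}{2J_2},\qquad \gamma_j=\frac{\sqrt{\pi/2}}{J_j^2}\int\{\sigma^2+(1-f)^2\}u^jf'^2\quad(j=0,2).$$
Below, $C$ and $\mu$ denote large and small positive constants. They may depend on $n,\sigma,c,f$ and may change from line to line. We write $\mathrm E_t$ and $\mathrm P_t$ for conditioning on the examples before time $t$.

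## 3 Riemannian structure near the boundary

Let $P=I-vv^\top$, and put
$$b=\sqrt{1+\rho^2},\qquad q=v\cdot w,\qquad \Phi=b-q,\qquad S=|Pw|^2.$$
By (1), $c_1\asymp b^{-1}$ and $c_2\asymp b^{-3}$. The two main variables are
$$M=b/t,\qquad Q=|w-bv|^2.$$
The first measures the size of the random steps, and the second measures misalignment. We have
$$Q=S+\Phi^2,\qquad 1+Q=2b\Phi,\qquad 1+S=\Phi\,(b+q). \tag{4}$$
In particular, $Q\to0$ implies $b\to\infty$, $\theta\to0$ and $S\to0$. We also write
$$r=\log b,\qquad m=\log(1+Q),\qquad \bar Q=Q/(1+Q).$$

We measure steps in the hyperbolic norm, whose square is comparable to $b\,u^\top Gu$:
$$|u|_w^2=|u|^2-(w\cdot u)^2/b^2=|u_\perp|^2+(e\cdot u)^2/b^2.$$
Its dual is $|p|_*^2=|p|^2+(w\cdot p)^2$. With $X=w\cdot\Delta/b^2$, we have $|X|\le|\Delta|_w$ and
$$b(w+\Delta)^2/b^2=(1+X)^2+|\Delta|_w^2/b^2. \tag{5}$$

Call a $C^2$ function $g$ *tame* if $|\nabla g\cdot u|\le C|u|_w$ and $|u^\top\nabla^2g\,u|\le C|u|_w^2$ for all $w,u$. Call a step *large* if $|\Delta|_w>1/2$. Set $w^\circ=w$ after a large step, and $w^\circ=w+\Delta$ otherwise. This truncation is used only in the proofs. Finally, let $F=-G^{-1}\nabla L$, so that $\mathrm E_t\Delta=cF/t$, and write $\dot g=\nabla g\cdot F$.

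**Lemma 1.** (i) For each $j\ge1$, $\mathrm E_t|\Delta|_w^j\le C_jM^{j-1}/t$. In particular $|F|_w\le C$. If $\rho\ge1$ and $y>0$, then $\mathrm E_t[|\Delta|_w;\,|a|>y]\le C/(ty)$.

(ii) The functions $r,m,L$ are tame, and $|\nabla m|_*^2\le4\bar Q$.

(iii) If $g$ is tame, then $g(w^\circ)-g(w)$ is $O(\min\{|\Delta|_w,1\})$ and equals $\nabla g\cdot\Delta+O(|\Delta|_w^2)$. Consequently,
$$\mathrm E_tg(w^\circ)=g+\frac{c\dot g+O(M)}t,\qquad \mathrm E_t\exp g(w^\circ)=\Big(1+\frac{c\dot g+O(M)}t\Big)\exp g. \tag{6}$$

*Proof.* (i) By (2), $|\Delta|_w\le CM(1+|\xi|)f'(a)(|x|+|a|)$. This suffices when $\rho\le1$. When $\rho\ge1$, we have $|x|\le|x_\perp|+|a|$, and $a$ is independent of $x_\perp$ with density at most $1/\rho$. It remains to integrate, using $(1+u)f'(u)\le C(1+u)^{-2}$.

(ii) Direct calculation gives
$$|\nabla b|_*=\rho,\qquad|\nabla\Phi|_*=\Phi,\qquad\langle\nabla b,\nabla\Phi\rangle_*=b\Phi-1.$$
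Both $b$ and $\Phi$ have Hessian form $|u|_w^2/b$. Since $\Phi\ge1/(2b)$, the functions $\log b$ and $\log\Phi$ are tame. Hence so is $m=\log(2b\Phi)$, and $|\nabla m|_*^2=4\bar Q-b^{-2}$. For $L$, differentiate under the expectation and use (A1) together with $(u\cdot x)^2\le|u|_w^2(|x|^2+a^2)$.

(iii) If $|u|_w\le1/2$, then $|u|\le b/2$. Along the segment from $w$ to $w+u$, the value of $b$ stays between $b(w)/2$ and $3b(w)/2$, while $b^2|u|_w^2$ is constant. So the norm of $u$ at most doubles, and Taylor's formula applies. For a large step the increment is zero and $|\nabla g\cdot\Delta|\le C|\Delta|_w^2$. Now (6) follows from (i). ∎

**Lemma 2.** There is $Q_0$ such that, for all $w$,
$$\kappa-C\bar Q-\frac Cb\le\dot r\le\kappa\,1\{Q\le Q_0\}+\frac Cb,\qquad \dot m\le-\mu\bar Q+\frac Cb, \tag{7}$$
and $t\,\mathrm E_tX^2\ge\mu M-C/t$. As $Q\to0$, we have $bL\to D/\sqrt{2\pi}$ and
$$\dot r=\kappa-\beta Q+O(Q^2+1/b),\qquad \dot Q=-2(\alpha-\kappa)Q+O(Q^2+1/b), \tag{8}$$
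$$PF=-\{\alpha-\kappa+O(Q+1/b)\}\,Pw, \tag{9}$$
where the factor in braces is a scalar. In the same limit, uniformly in $t$,
$$\begin{aligned}t\,\mathrm E_tX^2&=c^2M(\gamma_2+o(1)),\\ t\,\mathrm E_t(P\Delta)(P\Delta)^\top&=c^2M(\gamma_0P+o(1)),\\ t\,\mathrm E_t|\Delta|_w^2&=c^2M(\gamma_2+(n-1)\gamma_0+o(1)).\end{aligned} \tag{10}$$

*Proof.* Since $\dot r$ and $\dot m$ are bounded, we may assume $\rho\ge1$. Let $\bar h(u)=\mathrm E[h\mid a=u]$. The radial part of $F$ is $kw$, where
$$k=\frac{\int(\bar h-f)uf'\phi_\rho}{\int u^2f'^2\phi_\rho},\qquad \dot r=k+O(b^{-2}).$$
Because $1-\phi_\rho\le\min\{1,u^2/\rho^2\}$, dropping $\phi_\rho$ changes $k$ by $O(1/b)$. Note also that the derivative of $w/b$ along $u$ has length at most $|u|_w/b$. Hence $q/b$ has derivative $O(1/b)$ along $F$.

Suppose first that $\theta\ge\pi/2$. Then $Q\ge1$, and $\bar h\le0$ on $(0,\infty)$, so
$$k\le-J_2^{-1}\int uff'+C/b.$$
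Moreover $m=2r+\log(2-2q/b)$, so $\dot m=2k+O(1/b)$. This gives (7).

Suppose now that $\theta<\pi/2$. Write $v=e\cos\theta+e_2\sin\theta$ with $e_2$ a unit vector orthogonal to $e$. Put $s=\rho\tan\theta$ and $\zeta=e_2\cdot x$. Then $h=\operatorname{sgn}(a+s\zeta)$. For $u>0$,
$$\bar h(u)=\mathrm P(s|\zeta|<u),\qquad \mathrm E[h\zeta\mid a=u]=\sqrt{2/\pi}\,\exp(-u^2/2s^2).$$
It follows that $F=kw+\alpha_ws\,e_2$, where
$$k=\kappa-\mathrm E\Psi(s|\zeta|)+O(1/b),\qquad \alpha_w=\frac{\mathrm E(f'\phi_\rho)(s|\zeta|)}{\int f'^2\phi_\rho}=\frac{\mathrm Ef'(s|\zeta|)}{J_0}+O(1/b).$$
Since $sPe_2=-Pw$, we obtain $PF=(k-\alpha_w)Pw$. By (4),
$$m=\log(1+S)-\log\frac{1+q/b}2,\qquad 0\le\bar Q-\frac S{1+S}\le b^{-2}.$$
Therefore $\dot m=-2(\alpha_w-k)\bar Q+O(1/b)$, and (A2) gives the bound on $\dot m$.

Next, $0\le\mathrm E\Psi(s|\zeta|)\le C\min\{s^2,1\}\le C\bar Q$, because $s^2\le2Q$ when $Q\le1/2$. Also $s^2\ge S\ge(Q-1)/2$ and $\Psi(\infty)>\kappa$, so $\mathrm E\Psi(s|\zeta|)\ge\kappa$ for large $Q$. This completes (7).

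As $Q\to0$, we have $s^2=Q+O(b^{-2})$. The expansions $\Psi(y)=\beta y^2+O(y^4)$ and $f'(y)=f'(0)+O(y^2)$ give (8) and (9). The limit of $bL$ follows from
$$\sqrt{2\pi}\,\rho L=\int\{(1-f)^2+2f(1-\bar h)\}\phi_\rho,\qquad\int(1-\bar h)=s\,\mathrm E|\zeta|.$$

Finally, substitute (2) into the second moments and integrate over $a=u$. The noise term alone gives the lower bound on $\mathrm E_tX^2$. As $Q\to0$, the label $h$ tends to $\operatorname{sgn}u$. Dominated convergence gives the first line of (10), and also
$$t\,\mathrm E_t\Delta_\perp\Delta_\perp^\top=c^2M\{\gamma_0(I-ee^\top)+o(1)\}.$$
The other two lines follow from $\Delta=(b^2/\rho^2)Xw+\Delta_\perp$, since $e\to v$ and $Pw\to0$. ∎

**Lemma 3.** For every $\kappa'<\kappa$ there are $K_1,K_2>0$ such that the tame function $g=r-K_1m-K_2L$ satisfies $\dot g\ge\kappa'$ on all of $R^n$.

*Proof.* By (7), a large $K_1$ gives $\dot r-K_1\dot m\ge\kappa-C/b$. This is at least $\kappa'$ outside a compact set. The function $-\dot L=\nabla L^\top G^{-1}\nabla L$ is continuous and strictly positive, since
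$$-v\cdot\nabla L=\mathrm E[\,|v\cdot x|\,(1-hf(a))f'(a)]>0.$$
A large $K_2$ therefore handles the compact set. ∎

## 4 Natural gradient gives an anomalous learning curve

Besides the conditional Borel–Cantelli lemma, we use two standard tools. The first is Lévy's zero-one law: an event has probability one if, almost surely, its $\mathrm P_t$-probability exceeds a fixed positive number infinitely often.

The second is the theorem of Robbins and Siegmund [1971]. Let $V_t,A_t,B_t\ge0$ be adapted, with
$$\mathrm E_tV_{t+1}\le V_t-A_t+B_t,\qquad \sum B_t<\infty\quad\text{a.s.}$$
Then, almost surely, $V_t$ converges and $\sum A_t<\infty$. It is enough that the inequality holds eventually, with $V_{t+1}$ replaced by a nonnegative variable eventually equal to it. To see this, multiply $V_t$ by the indicator that neither condition has failed since time $t_1$, and let $t_1\to\infty$. We call this version (RS).

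The steps of (2) can be enormous when $M$ is large. We first show that the process always escapes from that situation.

**Lemma 4.** For every $c>0$, $\liminf M_t=0$ almost surely.

*Proof.* Fix $0<\epsilon<1$. Suppose that $t$ is large and $M_t>\epsilon$, so that $R=|w_t|$ is large. Put $T=\lceil2R/\epsilon\rceil$ and $d_i=K\sqrt{T/i}/R$, with a constant $K$ to be chosen. For large $t$, all $d_i\le1/2$.

The variables $e_i\cdot x_i$ are standard normal and independent of the past. Hence the event that $|e_i\cdot x_i|>d_i$ for all $t\le i<T$ has probability at least
$$\prod(1-d_i)\ge\exp(-4KT/R)\ge\exp(-12K/\epsilon).$$
Conditioning on it merely conditions each input on its own constraint, because the probabilities of the later constraints do not depend on the past.

While $R/2\le|w_i|\le3R/2$, the constraint gives $|a|>Rd_i/2$. By Lemma 1(i) and $|\Delta|\le b|\Delta|_w$, the conditional mean of $|\Delta_i|$ is then at most
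$$\frac{CR}{i\,Rd_i}=\frac{CR}{K\sqrt{iT}}.$$
These bounds sum to at most $R/4$ when $K$ is large. By Markov's inequality, the norm stays in the stated interval up to time $T$ with conditional probability at least $1/2$. In that case $b_T\le2R\le\epsilon T$.

Thus, from every state at a large time, $M$ reaches $[0,\epsilon]$ with probability bounded below. Lévy's law completes the proof. ∎

**Theorem 1.** If $c\kappa\le1$, then almost surely $L(w_t)\to0$, $\operatorname{err}(w_t)\to0$ and $tL(w_t)\to\infty$. If $c\kappa<1$, there is a random $Z\in(0,\infty)$ such that almost surely
$$|w_t|\sim Z\,t^{c\kappa},\qquad L(w_t)\sim\frac{D}{\sqrt{2\pi}\,Z}\,t^{-c\kappa}.$$

*Proof.* For all real $x,y$,
$$\{(1+x)^2+y^2\}^{1/4}\le1+\frac x2-\frac{x^2}8+C(|x|^3+y^2).$$
This is Taylor's formula for $|x|\le1/2$, and otherwise the last term dominates. Apply it to (5), and use Lemmas 1 and 2 with $\mathrm E_tX=c\dot r/t$. The negative quadratic term has order $M/t$, while the cubic term is $O(M^2/t)$. Hence there is $\epsilon>0$ such that, whenever $M_t\le\epsilon$,
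$$\mathrm E_t\sqrt{M_{t+1}}\le\sqrt{M_t}\Big(1-\frac{1-c\kappa}{2t}-\frac{\mu M_t}t\Big)+Ct^{-3/2}. \tag{11}$$

Suppose that $M_t\le\epsilon/16$ at a large time $t$. By (11) and the supermartingale maximal inequality, $M$ never again exceeds $\epsilon$ with probability at least $1/2$. Lemma 4 and Lévy's law show that $M_t\le\epsilon$ eventually, almost surely. Then (RS) gives
$$M_t\to0,\qquad \sum M_t^{3/2}/t<\infty. \tag{12}$$
If $c\kappa<1$, it also gives $\sum M_t^{1/2}/t<\infty$. A large step has conditional probability at most $CM_t^2/t$, so only finitely many steps are large.

Take $0<\delta<c\kappa'<c\kappa$ and the function $g$ of Lemma 3. By (6), we can apply (RS) to $t^\delta\exp(-g(w_t))$, which is therefore bounded. Since $\exp(-g)\ge1/b$,
$$1/b_t=O(t^{-\delta})\quad\text{a.s., for every }\delta<c\kappa. \tag{13}$$

Next let $\chi=\sqrt{1+m^2}$. As a function of $m$, it has derivative comparable to $\bar Q$ and second derivative at most $1$. Lemma 1 gives
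$$(m(w^\circ)-m)^2\le C(\bar Q|\Delta|_w^2+|\Delta|_w^3).$$
Using (6) and (7), and absorbing the term $C\bar QM$ by Young's inequality, we obtain
$$\mathrm E_t\chi(w^\circ)\le\chi+\{-\mu\bar Q^2+CM^2+C/b\}/t.$$
By (12), (13) and (RS), $m_t$ converges and $\sum\bar Q_t^2/t<\infty$. Hence $Q_t\to0$. The first assertion now follows from $b_tL(w_t)\to D/\sqrt{2\pi}$ and $M_t\to0$.

Let $c\kappa<1$. Since $\sum M_t/t<\infty$, we can apply (RS) to $m_t$ itself, and obtain
$$\sum(Q_t+1/b_t+M_t)/t<\infty. \tag{14}$$
The increment $r(w_t^\circ)-r(w_t)$ has conditional mean $\{c\kappa+O(Q_t+1/b_t+M_t)\}/t$ and conditional variance $O(M_t/t)$. By (14) and the martingale convergence theorem, $\log b_t-c\kappa\log t$ has a finite limit. ∎

This has a consequence inside the original model: Fisher efficiency is not uniform in the teacher, even in order of magnitude. Let $L_{w^*}$ denote the squared error with respect to the analog teacher $f(w^*\cdot x)$, and let $\mathrm E_{w^*}$ refer to learning from that teacher.

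**Corollary.** If $c\kappa<1$, then $\liminf_t\,t^{c\kappa}\sup_{w^*\in R^n}\mathrm E_{w^*}L_{w^*}(w_t)>0$.

*Proof.* Fix $t$, the inputs and the noises, and let $w^*=Wv$ with $W\to\infty$. The labels converge to those of the dichotomy, $w_t$ depends continuously on them, and $L_{Wv}\to L$ uniformly. So the supremum is at least $\mathrm EL(w_t)$. Apply Theorem 1 and Fatou's lemma. ∎

The natural gradient is nevertheless much faster than the ordinary one.

**Proposition.** Replace $(c/t)G^{-1}$ in (2) by any adapted scalars $0\le\eta_t\le\bar\eta$. Then $\mathrm EL(w_t)\ge\mu t^{-1/3}$, where $\mu$ also depends on $\bar\eta$ and $w_1$.

*Proof.* Now $|w\cdot\mathrm E_t\Delta|$, $\mathrm E_t|\Delta|^2$ and $\mathrm E_t|\Delta|^3$ are all at most $C/b$. The function $b^3$ has gradient $3bw$ and Hessian at most $6bI$. Thus $\mathrm E_tb_{t+1}^3\le b_t^3+C$. Since $L\ge\frac12\mathrm E(1-|f(a)|)^2\ge\mu/b$, Jensen's inequality gives the claim. ∎

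## 5 Accuracy of the separating hyperplane

Batch estimators that smooth a threshold with a shrinking bandwidth are asymptotically normal (Horowitz [1992], Seo and Linton [2007]). The natural gradient has the same property, with a bandwidth $1/|w_t|$ that it selects by itself.

**Theorem 2.** If $c\kappa<1$ and $p=c(2\alpha-\kappa)-1>0$, then
$$\sqrt{t|w_t|}\,\Big(\frac{w_t}{|w_t|}-v\Big)\ \Longrightarrow\ N\Big(0,\frac{c^2\gamma_0}{p}P\Big).$$
In particular, $\operatorname{err}(w_t)$ has exact order $t^{-(1+c\kappa)/2}$ in probability. For tanh and $c=1$, the exponent is $0.949\ldots$.

*Proof.* Let $\lambda=c(\alpha-\kappa)$ and $\Xi_t=P(\Delta_t-\mathrm E_t\Delta_t)$. By (9), for all large $t$,
$$Pw_{t+1}=(1-\lambda_t/t)Pw_t+\Xi_t,\qquad\lambda_t=\lambda+O(Q_t+1/b_t),$$
where $\lambda_t$ is determined by $w_t$. Redefine $\lambda_t=0$ at the finitely many times when $Q_t$ is too large for (9) or $|\lambda_t|>t/2$. By (14),
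$$\Pi_t=\prod_{i<t}(1-\lambda_i/i)\sim\Pi\,t^{-\lambda}$$
for a random $\Pi\in(0,\infty)$. Moreover,
$$Pw_t/\Pi_t=\sum_{i<t}\Xi_i/\Pi_{i+1}+O(1)\quad\text{a.s.}$$
The sum is a martingale. It is square integrable because $\Pi_t\ge2^{-t}$ and, by Lemma 1(i), each $w_t$ has finite moments of all orders.

By (10) and Theorem 1, its conditional covariances sum to
$$(c^2\gamma_0Z\Pi^{-2}/p)\,t^p\,(P+o(1)).$$
Since $|P\Delta|\le C|\Delta|_w$ for small $Q$, its conditional third absolute moments sum to
$$O\Big(\sum_{i<t}i^{3\lambda-1}M_i^2\Big)=O\Big(\sum_{i<t}i^{3p/2-1-(1-c\kappa)/2}\Big)=o(t^{3p/2}).$$

We use the martingale central limit theorem with random norming (Hall and Heyde [1980], Section 3.2). It assumes that, after deterministic scaling, the conditional Lindeberg condition holds and the summed conditional variance tends to a positive finite random limit. It concludes that the martingale divided by the square root of that variance is asymptotically standard normal. Applying it in each direction orthogonal to $v$ gives
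$$Pw_t/\sqrt{M_t}\Rightarrow N(0,c^2\gamma_0P/p).$$
This proves the theorem, since $b_t\sim|w_t|$ and the component of $e_t-v$ along $v$ is $O(\theta_t^2)$. ∎

## 6 The critical learning constant

When $c\kappa=1$, the mean growth of the weights just keeps pace with $t$, and fluctuations decide the learning curve. The variable $1/M_t$ then behaves like a squared Bessel process in the time $\log t$, a type of limit that goes back to Lamperti [1962].

**Theorem 3.** If $c\kappa=1$, then
$$\frac{t\,L(w_t)}{\log t}\ \Longrightarrow\ \frac{c^2\gamma_2D}{2\sqrt{2\pi}}\;\Gamma_\nu,\qquad \nu=2+\frac{(n-1)\beta\gamma_0}{(\alpha-\kappa)\gamma_2},$$
where $\Gamma_\nu$ has the Gamma distribution with shape $\nu$ and scale $1$.

*Proof.* The proof of Theorem 1 shows that, almost surely, $Q_t$, $M_t$ and $t/b_t^2$ tend to zero and large steps cease. The terms $o(1)$ in (15) and (16) below refer to this limit. Put
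$$\omega_0=\frac{\beta}{2(\alpha-\kappa)},\qquad A=c^2\{\gamma_2+\omega_0(n-1)\gamma_0\},\qquad B=c^2\gamma_2,$$
so that $\nu=2A/B$. Fix a small $\delta>0$ and a sign, let $\omega=\omega_0\pm\delta$, and define
$$\Lambda=\frac{1+\omega Q}b=\frac{1-\omega}b+2\omega\Phi,\qquad Y_t=t\Lambda(w_t).$$
Then $M_tY_t\to1$.

For $Q\le1$, expanding $b$ and $1/b$ by (5) gives
$$\Lambda(w^\circ)-\Lambda=\nabla\Lambda\cdot\Delta+\frac1b\Big\{(1-\omega)X^2+\omega|\Delta|_w^2+O\big(|\Delta|_w^3+|\Delta|_w^2/b^2\big)\Big\}.$$
For a large step this holds because every term is $O(|\Delta|_w^3/b)$. By Lemma 1(ii) and (8),
$$\nabla\Lambda\cdot\Delta=\Lambda\{-X+O(\sqrt Q\,|\Delta|_w)\},$$
$$\dot\Lambda=-\kappa\Lambda+\{\mp2\delta(\alpha-\kappa)Q+O(Q^2+1/b)\}/b.$$

Let $dY=(t+1)\Lambda(w_t^\circ)-Y_t$. Using $c\kappa=1$, (10) and Lemma 1(i), we find
$$A_t:=t\,\mathrm E_t\,dY=A+O(\delta)+o(1)\mp\frac{cQ_t}{M_t}\{2\delta(\alpha-\kappa)+o(1)\}, \tag{15}$$
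$$B_t:=t\,\mathrm E_t(dY)^2/Y_t=B+o(1). \tag{16}$$
When $Q_t\le1$, we also have $t\,\mathrm E_t|dY|^3\le CY_t$ and $Y_t+dY\ge Y_t/C$.

We do not need to bound $Q_t/M_t$, because the last term of (15) eventually has a fixed sign. Call $(t,w_t)$ *good* if
$$Q_t\le1,\qquad|B_t-B|\le\delta,\qquad\pm(A_t-A)\le C\delta.$$
Choose $t_1$ so that, with probability at least $1-\delta$, all states from $t_1$ on are good and no step from $t_1$ on is large.

Fix $\lambda>0$. For $0\le s\le1$ and $y\ge0$, let
$$\Theta(s,y)=\vartheta(s)^{-\nu}\exp\{-\lambda y/\vartheta(s)\},\qquad\vartheta(s)=1+\lambda B(1-s)/2.$$
This function satisfies $\Theta_s+A\Theta_y+\frac12By\Theta_{yy}=0$ and $\Theta_y<0$. Its derivatives up to order three are bounded by $C\exp(-y/C)$.

Let $\ell=\log T$. At a good state with $t<T$, Taylor's formula shows that the truncated step changes $\Theta(\log t/\ell,Y_t/\ell)$ in conditional mean by
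$$\frac1{t\ell}\Big\{(A_t-A)\Theta_y+\tfrac12(B_t-B)y\Theta_{yy}+O(1/\ell+1/t)\Big\}.$$
After multiplication by the chosen sign, this is at least $-C(\delta+1/\ell+1/t)/(t\ell)$.

Sum from $t_1$ to $T$ along the truncated process, stopped at its first state that is not good. This process agrees with the true one with probability at least $1-\delta$, and $0\le\Theta\le1$. Therefore, as $T\to\infty$,
$$\pm\{\mathrm E\exp(-\lambda Y_T/\ell)-\Theta(0,0)\}\ge-C\delta-o(1).$$
For either sign we may replace $Y_T$ by $1/M_T$. Letting $\delta\to0$ gives
$$\mathrm E\exp\{-\lambda/(M_T\log T)\}\to(1+\lambda B/2)^{-\nu}.$$
Thus $1/(M_T\log T)\Rightarrow(B/2)\Gamma_\nu$. Finally, $TL(w_T)\sim D/(\sqrt{2\pi}\,M_T)$. ∎

## 7 A larger learning constant causes endless reversals

When $c\kappa>1$, a well-aligned student sharpens until $|w_t|$ is comparable to $t$. At that point, one noisy example near its hyperplane can send the weight vector through the origin.

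**Theorem 4.** If $c\kappa>1$, there is a constant $C$ such that, almost surely, for infinitely many $t$,
$$\operatorname{err}(w_t)\le C/t\qquad\text{and}\qquad\operatorname{err}(w_{t+1})\ge1-C/t.$$
Moreover, $\liminf L(w_t)=0$ and $\limsup L(w_t)=2$ almost surely.

*Proof.* Take $1/c<\kappa'<\kappa$ and the function $g$ of Lemma 3. Let $\psi=b\bar Q^K$ for a large integer $K$. By (7),
$$\dot\psi\le\psi\Big(\kappa\,1\{Q\le Q_0\}-\frac{K\mu}{1+Q}\Big)+C\le C.$$
Define $U=\exp(g)/t$ and $H=\psi/t$. Treating $Q\le1$ and $Q>1$ separately, we see that
$$U\le M,\qquad H\le M,\qquad M\le C(U+H). \tag{17}$$

Let $\epsilon$ be small. Until it is fixed, constants do not depend on it. Start the truncated process $w_{t+1}=w_t^\circ$ at a time $t_0$ with $M_{t_0}\le\epsilon^2$, so that also $1/t_0\le\epsilon^2$. Let $\tau$ be the first time that $M>\epsilon$. Then $M\le2\epsilon$ up to and including $\tau$.

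Formula (6) applies to $\exp(\pm g)$. It also applies term by term to $\psi=b(1-\exp(-m))^K$, which is a linear combination of exponentials of tame functions, each at most $b$. With $\delta=(c\kappa'-1)/2$, we obtain for $t<\tau$
$$\mathrm E_tU_{t+1}\ge(1+\delta/t)U_t,\qquad \mathrm E_tU_{t+1}^{-1}\le(1-\delta/t)U_t^{-1}, \tag{18}$$
$$\mathrm E_tH_{t+1}\le H_t-\frac{H_t}{2t}+\frac C{t^2}+\frac{C\epsilon M_t}t. \tag{19}$$
Since $U_t^{-1}\ge1/\epsilon$ before $\tau$, the second inequality of (18) shows that $\tau$ is almost surely finite. The first gives $\mathrm E\sum_{t<\tau}U_t/t\le C\epsilon$.

Put $\Sigma_T=\mathrm E\sum_{t_0\le t<\tau\wedge T}M_t/t$. Summing (19) gives
$$\mathrm EH_{\tau\wedge T}+\tfrac12\mathrm E\sum_{t<\tau\wedge T}H_t/t\le C\epsilon^2+C\epsilon\Sigma_T.$$
By (17), $\Sigma_T\le C\epsilon+C\epsilon\Sigma_T$. Hence $\Sigma_\infty\le C\epsilon$ and $\mathrm EH_\tau\le C\epsilon^2$.

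By Lemma 1(i), a large step occurs before $\tau$ with probability at most $C\Sigma_\infty\le C\epsilon$. Also,
$$\mathrm P(Q_\tau>1)\le2^K\mathrm EH_\tau/\epsilon\le C\epsilon.$$
Now fix $\epsilon$ small enough. With probability at least $3/4$, the true process then reaches a state with $Q\le1$ and $\epsilon<M\le2\epsilon$.

From such a state, at time $\tau$, the next $\lfloor\delta_1\tau\rfloor$ steps have expected total hyperbolic norm at most $C\delta_1$. For a small fixed $\delta_1$, this total is at most $1/2$ with probability at least $2/3$. In that case $r$ and $m$ change by a bounded amount. So, for a suitable $C_1$, the process remains in
$$\mathcal R=\{(t,w):\ Q\le C_1,\ \ 1/C_1\le M\le C_1\}$$
throughout $\tau\le t\le(1+\delta_1)\tau$.

Thus, whenever $M_t\le\epsilon^2$, we have $\sum_{i\ge t}1_{\mathcal R}(i,w_i)/i\ge\log(1+\delta_1)$ with conditional probability at least $1/2$. By Lemma 4 and Lévy's law, every tail of this series almost surely has that lower bound. Hence
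$$\sum_t1_{\mathcal R}(t,w_t)/t=\infty\quad\text{a.s.} \tag{20}$$

In $\mathcal R$ we have $w_t=b_tv+O(1)$ and $b_t\asymp t$. For a constant $K_3$, consider the event
$$1\le a\le2,\qquad|x_\perp|\le1,\qquad-K_3-1\le\sigma\xi\le-K_3.$$
For large $t$, its conditional probability is at least $\mu/t$. In (2), both $1/(t\rho^2c_2)$ and $1/(tc_1)$ are comparable to $1$. So if $K_3$ is large, this event gives
$$w_{t+1}=-\lambda w_t+O(1)=-\lambda b_tv+O(1),\qquad1\le\lambda\le C.$$
By (20) and the conditional Borel–Cantelli lemma, such a step occurs infinitely often. Before it, the angle to $v$ is $O(1/t)$. After it, the angle is $\pi-O(1/t)$. Both norms tend to infinity along these times, so $L$ tends to $0$ before the steps and to $2$ after them. ∎
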